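# Parallel splitting augmented Lagrangian methods with logarithmic loop complexity for monotone structured variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** In He's parallel splitting augmented Lagrangian method, a leader instructs two or three followers, who solve their sub-problems in parallel with a fixed penalty matrix. We keep these sub-problems and change only the leader's rule. Consider $p\ge2$ monotone operators coupled by $m$ linear constraints, and assume that the problem and the sub-problems are solvable. We reach residual $\varepsilon$ within $O(m\min\{p,\,m\log p\}\log(pD/\varepsilon))$ loops, where $D\ge\varepsilon$ bounds the initial distance to a solution. Thus the best residual converges linearly without strong monotonicity or an error bound, and the count is polylogarithmic in the number of followers. The leader's own work, which includes computing centroids, is not counted. Conversely, for large $m$ and $\varepsilon\le Dm^{-21}$, every deterministic leader needs $\Omega(m\min\{p,\sqrt m/\log m\}\log(D/\varepsilon)/\log m)$ loops in the worst case. In that regime our rule is optimal among deterministic rules, up to a factor $O(\log m)$, when $p\le\sqrt m/\log m$.

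**Keywords** Augmented Lagrangian method · Parallel splitting · Structured variational inequalities · Cutting planes · Loop complexity

## 1 Introduction

Let $p\ge2$. For $i=1,\dots,p$, let $\mathcal X_i\subset\mathbb R^{n_i}$ be closed and convex, $f_i:\mathbb R^{n_i}\to\mathbb R^{n_i}$ and $A_i\in\mathbb R^{m\times n_i}$, and let $b\in\mathbb R^m$. The structured variational inequality SVI$_p$ asks for $w=(x_1,\dots,x_p,\lambda)$ with $x_i\in\mathcal X_i$ and

$$
\langle x_i'-x_i,\ f_i(x_i)-A_i^T\lambda\rangle\ge0\quad\forall x_i'\in\mathcal X_i,\qquad \sum_iA_ix_i=b. \tag{1.1}
$$

We use the leader–followers model of He [9], with a fixed symmetric positive definite matrix $H$. In one *loop* the leader issues an instruction $w\in\mathbb R^{n_1+\dots+n_p+m}$. Follower $i$ returns $\tilde x_i\in\mathcal X_i$ such that

$$
\Big\langle x_i'-\tilde x_i,\ f_i(\tilde x_i)-A_i^T\Big[\lambda-H\Big(A_i\tilde x_i+\sum_{j\ne i}A_jx_j-b\Big)\Big]\Big\rangle\ge0\quad\forall x_i'\in\mathcal X_i, \tag{1.2}
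$$

and $\tilde\lambda=\lambda-H(\sum_iA_i\tilde x_i-b)$ completes the reply $\tilde w$. The leader knows $A_i$, $b$ and $H$, and learns about the $f_i$ only from the replies. Write

$$
\|w\|_M^2=\sum_i\|A_ix_i\|_H^2+\|\lambda\|_{H^{-1}}^2,\qquad \operatorname{res}(w)=\|w-\tilde w\|_M .
$$

If $\operatorname{res}(w)=0$, then $\tilde w$ solves (1.1).

The main theorem of [9] gives, for $p=2$, a rule under which $\sum_k\operatorname{res}(w^k)^2$ is bounded. Residual $\varepsilon$ is therefore reached in $O(\varepsilon^{-2})$ loops. The argument there extends to $p=3$ but not further. Here we ask how few loops a leader can use, for any $p$, under the same kind of hypotheses.

**Assumption A**

- Each $f_i$ is monotone on $\mathcal X_i$.
- The sub-problems (1.2) are solvable for every $w$.
- Problem (1.1) has a solution $w^\dagger$.

Let $w^0$ be the first instruction, let $D>0$ satisfy $D\ge\|w^0-w^\dagger\|_M$, and put

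$$
\kappa=m\min\{p,\ m\log p\}.
$$

Theorem 3.1 gives a deterministic rule, which does not use $D$, such that

$$
\min_{j\le k}\operatorname{res}(w^j)\le pD\,e^{-k/(C\kappa)}\qquad\text{for all } k\ge C\kappa\log p, \tag{1.3}
$$

where $C$ is an absolute constant. Theorem 4.1 shows that, for large $m$ and $p\le\sqrt m/\log m$, no deterministic rule improves on $\kappa$ by more than a factor $O(\log m)$. Only loops are counted in both results.

Throughout, $|\cdot|$ is the Euclidean norm, logarithms are natural, and $O(\cdot)$ hides absolute constants, except when we quote earlier rates.

## 2 The method and its relation to earlier methods

Section 2.1 states the leader's rule. Section 2.2 compares it with known results and identifies the borrowed tools.

### 2.1 The method

Replacing $A_i,b,\lambda$ by $H^{1/2}A_i,H^{1/2}b,H^{-1/2}\lambda$, we may assume $H=I$. Translating $x_i$ and $\lambda$, and subtracting $A_i^T\lambda^0$ from $f_i$, we may assume $w^0=0$. Then (1.2) reads

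$$
\langle x_i'-\tilde x_i,\ f_i(\tilde x_i)-A_i^T(z_i-A_i\tilde x_i)\rangle\ge0,\qquad z_i=A_ix_i+\lambda-\Big(\sum_jA_jx_j-b\Big). \tag{2.1}
$$

**Lemma 2.1** *The formula $J_i(z_i)=A_i\tilde x_i$ defines a firmly nonexpansive map on $\mathbb R^m$. One loop evaluates $J_1,\dots,J_p$ at any $p$ prescribed points. The map*

$$
E_i(\lambda,u)=\big(J_i(u+\lambda)-b/p,\ \ u-J_i(u+\lambda)\big)
$$

*is monotone and 3-Lipschitz on $\mathbb R^{2m}$.*

*Proof* The inequality in (2.1) involves $z_i$ only through $A_i^Tz_i$. Prescribed points $z_i$ are thus realized by solving $A_i^TA_ix_i=A_i^Tz_i$ and taking $\lambda=\sum_jA_jx_j-b$. Let $\delta$ denote differences between two evaluations. Adding two instances of (2.1) and using monotonicity gives $\langle\delta J_i,\delta z\rangle\ge|\delta J_i|^2$. So $J_i$ is single-valued and firmly nonexpansive. Consequently

$$
\langle\delta J_i,\delta\lambda\rangle+\langle\delta u-\delta J_i,\delta u\rangle\ge|\delta u-\delta J_i|^2\ge0, \tag{2.2}
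$$

and $|\delta E_i|\le\sqrt2\,|\delta u+\delta\lambda|+|\delta u|\le3|(\delta\lambda,\delta u)|$. □

Let $\mathcal V\subset(\mathbb R^{2m})^p$ be the subspace of all $v=(v_1,\dots,v_p)$ whose blocks $v_i=(\lambda,u_i)$ share the same $\lambda$. Let $\Pi$ be the orthogonal projection onto $\mathcal V$. For $R>0$ and $0<\mu\le1$ set

$$
F_i(v_i)=R^{-1}E_i(Rv_i)+\mu v_i, \tag{2.3}
$$

and let $E$ and $F$ act blockwise.

**Lemma 2.2** *Let $R\ge\sqrt pD$.*

*(a) There is $v^*\in\mathcal V$, with blocks $v_i^*=(\lambda^*,u_i^*)$, such that $|v^*|\le1$ and $F_i(v_i^*)=(s_i,0)$, where $\sum_is_i=0$ and $|s_i|\le8$.*

*(b) Let $v\in\mathcal V$ satisfy $|v-v^*|\le\mu$, and write $Rv_i=(\lambda,u_i)$. Let $\hat x_i$ be the replies obtained when evaluating $J_i(u_i+\lambda)$. Then $\operatorname{res}(\hat x_1,\dots,\hat x_p,\lambda)\le16p^{3/2}\mu R$.*

*Proof* (a) Put $u_i^\dagger=A_ix_i^\dagger$ and $v_i^\dagger=(\lambda^\dagger,u_i^\dagger)/R$, so that $|v^\dagger|\le1$. By (1.1), $J_i(u_i^\dagger+\lambda^\dagger)=u_i^\dagger$. Hence $E_i(Rv_i^\dagger)=(u_i^\dagger-b/p,0)$. Since $b/p$ is the mean of the $u_i^\dagger$, this vector has norm at most $D$, and $\Pi E(Rv^\dagger)=0$.

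The map $\Pi F$ is Lipschitz and strongly monotone on $\mathcal V$, so it has a zero $v^*$. This gives the stated form of $F_i(v_i^*)$. Monotonicity of $E$ yields $0=\langle F(v^*),v^*-v^\dagger\rangle\ge\mu\langle v^*,v^*-v^\dagger\rangle$. Hence $|v^*|\le1$ and $|s_i|\le1+3\cdot2+1$.

(b) Let $\hat u_i=A_i\hat x_i$, $e=\sum_i\hat u_i-b$ and $\varrho=|\Pi E(Rv)|$. Then $\varrho\le4\mu R$ and $\varrho^2=|e|^2/p+\sum_i|u_i-\hat u_i|^2$. The new instruction has $z_i=\hat u_i+\lambda-e$, which is within $2\sqrt p\varrho$ of $u_i+\lambda$. So its replies satisfy $|A_i\tilde x_i-\hat u_i|\le2\sqrt p\varrho$ and $|\lambda-\tilde\lambda|\le3p^{3/2}\varrho$. Its residual is at most $4p^{3/2}\varrho$. □

It remains to approximate $v^*$. We use two procedures on a convex body $K\subset\mathbb R^d$. Write

$$
\operatorname{wid}(g,Y)=\sup_{v,v'\in Y}\langle g,v-v'\rangle,\qquad \sigma_d=\frac1{1000d^3}.
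$$

**Procedure Cut$(F,K,N)$.** Start with $L=K$. For $t=1,\dots,N$, let $x_t$ be the centroid of $L$. If $F(x_t)=0$, return $x_t$. Otherwise intersect $L$ with $\{v:\langle F(x_t),v-x_t\rangle\le0\}$. At the end choose convex weights $\xi_t$ minimizing $\max_{v\in K}\sum_t\xi_t\langle F(x_t),x_t-v\rangle$, and return $\sum_t\xi_tx_t$.

**Procedure Round$(g,K,\eta)$.** Start with $L=K$ and an empty list, and repeat the following.

1. Let $c$ be the centroid of $L$ and $L^\circ=c+(L-c)/(8d)$.
2. If the list has at most $d$ points, take a nonconstant affine function vanishing on it, and let $x$ maximize its modulus on $L^\circ$. Otherwise let $\beta_0,\dots,\beta_d$ be the barycentric coordinates of the list $x_0,\dots,x_d$. If all $|\beta_j|\le2$ on $L^\circ$, return $L$ and the list. If not, take $j$ and $x\in L^\circ$ with $|\beta_j(x)|>2$.
3. If $\operatorname{wid}(g(x),L)>24d\eta$, *cut*: intersect $L$ with $\{v:\langle g(x),v-x\rangle\le3\eta\}$. Otherwise *accept* $x$: append it to the list or, if the list is full, put it in place of $x_j$.

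A *state* consists of a level $\Delta>0$, convex bodies $\Lambda\subset\mathbb R^m$ and $K_i\subset\Lambda\times\mathbb R^m$, and operators $F_i$. The next procedure maps one state to another.

**Procedure Phase.** Put

$$
\sigma=\sigma_{2m},\qquad \eta=\frac{\Delta}{10^7pm^7},\qquad \rho=\frac{pm\Delta^2}{\eta},\qquad \tau=\frac{\eta}{p\rho},\qquad\theta=\frac{\tau^2}2 .
$$

By John's theorem, choose a positive definite $G$ with $\Lambda-\Lambda\subset\{\|\cdot\|_G\le1\}\subset\sqrt m(\Lambda-\Lambda)$.

(P1) For $\nu\in\Lambda$ define $F_i^\nu(\lambda,u)=F_i(\lambda,u)+(\rho G(\lambda-\nu),0)$, and

$$
\bar v_i(\nu)=(\bar\lambda_i,\bar u_i)=\mathrm{Cut}\big(F_i^\nu,K_i,\lceil6m\log(2/(\sigma\theta))\rceil\big),\qquad g_i(\nu)=\rho G(\nu-\bar\lambda_i).
$$

The $p$ calls of Cut run in the same loops. Run Round$(g,\Lambda,\eta)$ with $g=\sum_ig_i$. It returns $\Lambda'$ and points $\nu_0,\dots,\nu_m$, with barycentric coordinates $\beta_j$.

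(P2) Put $h_{ij}=g_i(\nu_j)-g(\nu_j)/p$ and $T^i_{jk}=\langle h_{ij},\nu_k-\nu_j\rangle$, and

$$
a_i(\lambda,\lambda')=\tfrac12\sum_{j,k}\beta_j(\lambda)\beta_k(\lambda')\,(T^i_{jk}-T^i_{kj}).
$$

This function is bi-affine and antisymmetric. It therefore equals $\langle W_i(\lambda),\lambda'-\lambda\rangle$ for a unique affine map $W_i$ with skew-symmetric linear part. Set $F_i'(\lambda,u)=F_i(\lambda,u)-(W_i(\lambda),0)$.

(P3) For all $i$ in parallel, let $K_i'$ be the body returned by Round$\big(F_i',\,K_i\cap(\Lambda'\times\mathbb R^m),\,\Delta/(2pm)\big)$.

The new state is $(\Delta/(pm),\Lambda',K_i',F_i')$. The *output* of the phase is $\Pi(\bar v_1(\nu_0),\dots,\bar v_p(\nu_0))$.

**The method**

*Step 0.* Issue $w^0$. Set $r_0=\operatorname{res}(w^0)$ and $j=0$.

*Step 1.* Define $F_i$ by (2.3) with $R=r_0p^{2^j}$ and $\mu=p^{-3\cdot2^j}$.

*Step 2.* If $p\le m$, let $v$ be the result of Cut for $\Pi F$ on the unit ball of $\mathcal V$, with $N=\lceil3(p+1)m\log(32/\mu^3)\rceil$. If $p>m$, start from $\Delta=60$, the unit ball $\Lambda$, and $K_i=\Lambda\times\Lambda$. Repeat Phase, and let $v$ be the output of the first phase that starts at a level $\Delta\le\mu^3$.

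*Step 3.* Carry out the two loops of Lemma 2.2(b). Increase $j$ by one and return to Step 1.

The method stops as soon as an instruction has residual at most $\varepsilon$. Step 2 is abandoned, and $j$ is increased, if one of its constructions is undefined or if it needs more than $C_0\kappa\log(1/\mu)$ loops. Here $C_0$ is the constant of Lemma 3.4. By that lemma, this can happen only when $R<\sqrt pD$.

*Remark 2.1* In (P1) each inner problem is solved to a relative accuracy that is polynomial in $1/(pm)$ and independent of $\varepsilon$. Steps (P2) and (P3) make this accuracy sufficient. Step (P2) removes skew parts, which may be large for single followers and cancel in the sum. Step (P3) lets all followers adapt their search sets at the same time, before these sets are needed.

*Remark 2.2* The followers do exactly what they do in [9]. The leader does much more, since it stores convex bodies and computes their centroids. We make no claim about its arithmetic cost. Nor do we claim that the instructions approach the solution set monotonically.

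### 2.2 Relation to earlier methods

For convex programs, the restriction $p\le3$ was removed by He, Hou and Yuan [10]. Proximal and rank-two corrected variants appear in [2, 11]. These methods have rate $O(1/k)$ or $o(1/k)$ for the squared residual. Halpern's iteration gives $O(1/k)$ for the residual of a nonexpansive map [14], and this is optimal when the dimension is unrestricted [18]. All these bounds are polynomial in $1/\varepsilon$.

Cutting-plane methods give logarithmic bounds for Euclidean fixed-point problems [12] and for monotone variational inequalities [16], at a cost proportional to the dimension. Here the dimension is $(p+1)m$. Our branch $p\le m$ is a direct application of these ideas, and Cut is the centre-of-gravity method with the accuracy certificates of [16].

For decomposable convex minimization, Dong et al. [3] keep inner and outer approximations for each component. Their number of subgradient queries is nearly linear in the sum of the component dimensions, which corresponds to $pm$ here. Nested schemes such as [5] run a cutting-plane method on a low-dimensional block only, but accurate inner solves then cost a second factor $\log(1/\varepsilon)$. Avoiding such solves is also the subject of [4], for saddle-point problems.

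To our knowledge, (1.3) is the first bound under Assumption A that is at once linear in $\log(1/\varepsilon)$, polynomial in $m$ and polylogarithmic in $p$. Procedure Round combines shallow cuts [6] with the simplex exchange of Lenstra [13], adapted to operators that have no function values.

The lower bound uses resisting oracles and rescaling [17], random hidden directions [15], a chain divided among several functions [19], and a version of the wall of Bubeck et al. [1]. Its new feature is that each link of the chain is masked by a private problem lasting $\Omega(m)$ loops, which cannot be started before the preceding link is known.

## 3 Convergence of the method

We first analyse Cut and Round, and then show that a phase preserves three invariants. Two classical facts are used.

- A half-space whose boundary passes through the centroid of a convex body contains between $1/e$ and $1-1/e<2/3$ of its volume (Grünbaum [7]).
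- A convex body in $\mathbb R^d$ lies between some ellipsoid and the concentric $d$-fold dilate of that ellipsoid. For a symmetric body the factor is $\sqrt d$ (John's theorem, see [8]).

### 3.1 Cutting and rounding

Let $F$ be continuous and monotone on a convex body $K\subset\mathbb R^d$. Its gap function

$$
\Phi(v;F,K)=\max_{x\in K}\langle F(x),v-x\rangle
$$

is convex in $v$. Call $(F,K)$ *$(\Delta,\sigma)$-regular* if $\operatorname{vol}\{v\in K:\Phi(v;F,K)\le\Delta\}\ge\sigma^d\operatorname{vol}K$.

**Lemma 3.1** *Let $(F,K)$ be $(\Delta,\sigma)$-regular, $0<\theta\le1$ and $N\ge3d\log(2/(\sigma\theta))$. Suppose that $\langle F(x)-F(x'),x-x'\rangle\ge\|x-x'\|^2$ on $K$ for some norm, and let $\hat x$ solve the variational inequality for $F$ on $K$. Then $\bar x=\mathrm{Cut}(F,K,N)$ satisfies $\|\bar x-\hat x\|^2\le\theta\Delta$.*

*Proof* If some $F(x_t)=0$, then $x_t=\hat x$. Otherwise let $\Psi(v)=\max_t\langle F(x_t),v-x_t\rangle\le\Phi(v)$. The final body $\{v\in K:\Psi(v)\le0\}$ has volume at most $(2/3)^N\operatorname{vol}K<(\sigma\theta/2)^d\operatorname{vol}K$.

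If $\Psi(v_0)<-\theta\Delta$ for some $v_0\in K$, then by convexity this body contains $(1-\frac\theta2)v_0+\frac\theta2\{v\in K:\Phi(v)\le\Delta\}$, which is too large. Hence $\min_K\Psi\ge-\theta\Delta$. By the minimax theorem,

$$
\theta\Delta\ge\sum_t\xi_t\langle F(x_t),x_t-\hat x\rangle\ge\sum_t\xi_t\|x_t-\hat x\|^2\ge\|\bar x-\hat x\|^2.\qquad\square
$$

**Lemma 3.2** *Let $(F,K)$ be $(\Delta,\sigma)$-regular and $0<\eta\le\Delta$. Suppose that $\Phi(v^*;F,K)\le\eta$ for some $v^*\in K$, and that $\operatorname{wid}(g(x)-F(x),K)\le\eta$ for all $x\in K$. Then Round$(g,K,\eta)$ stops after $O(d\log(2d\Delta/(\sigma\eta)))$ evaluations. The body $K'$ and the points $x_0,\dots,x_d$ that it returns satisfy:*

*(a) $K'\supset Q:=\{v\in K:\Phi(v;F,K)\le2\eta\}$;*

*(b) $|\beta_j|\le34d$ on $K'$;*

*(c) $\operatorname{wid}(F(x_j),\,K'\cup\{x_0,\dots,x_d\})\le650d^2\eta$;*

*(d) $(F,K')$ is $(2\eta,\sigma_d)$-regular.*

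*Proof* Every cut retains $Q$, which proves (a). Contracting $\{v\in K:\Phi(v)\le\Delta\}$ towards $v^*$ by the factor $\eta/\Delta$ gives a subset of $Q$. Thus

$$
\operatorname{vol}Q\ge(\sigma\eta/\Delta)^d\operatorname{vol}K. \tag{3.1}
$$

*Number of cuts.* At a cut let $\omega=\operatorname{wid}(g(x),L)>24d\eta$. The retained points satisfy

$$
\langle g(x),v-c\rangle\le3\eta+\omega/(8d)\le\omega/(4d).
$$

The body $L$ contains the two cones that join any section orthogonal to $g(x)$ to the extreme points in the directions $\pm g(x)$. So the density of $\langle g(x),\cdot\rangle$ under the uniform distribution on $L$ is at most $d/\omega$. The retained fraction is therefore at most $2/3+1/4=11/12$, and (3.1) bounds the number of cuts.

*Number of accepted points.* Use affine coordinates in which $Q$ contains a unit ball and lies in a ball of radius $d$. Every $L^\circ$ then contains a ball of radius $1/(8d)$. Each appended point after the first is thus at distance at least $1/(8d)$ from the affine hull of its predecessors. The first full simplex has volume at least $(8d^2)^{-d}$, and each replacement at least doubles the volume. All simplices lie in $K$, and $\operatorname{vol}K\le(2d\Delta/(\sigma\eta))^d$ by (3.1). This gives the stated count.

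*Properties of the result.* At termination $|\beta_j|\le2$ on $L^\circ$. Hence $\beta_j$ oscillates by at most $32d$ on $K'$. This proves (b), and also

$$
\operatorname{vol}K'\le(32d)^d\,d!\,\operatorname{vol}\operatorname{conv}\{x_0,\dots,x_d\}. \tag{3.2}
$$

When $x_j$ was accepted, the current body $L\supset K'$ contained $x_j$ and satisfied $\operatorname{wid}(F(x_j),L)\le25d\eta$. For a later cut, made at $x\in L$, monotonicity gives

$$
\langle g(x),x_j-x\rangle\le\langle F(x_j),x_j-x\rangle+\eta\le26d\eta .
$$

For an earlier cut the left side is at most $3\eta$. For every cut, $\langle g(x),v^*-x\rangle\le2\eta$. Therefore the map $v\mapsto v^\flat=v^*+(v-v^*)/(26d)$ sends each $x_j$, as well as $K'$, into $K'$. This proves (c), because $26d\cdot25d=650d^2$.

Finally, monotonicity gives $\Phi(x_j;F,K')\le25d\eta$. So $\Phi(\cdot;F,K')\le2\eta$ on the simplex with vertices $x_j^\flat$. By (3.2) this simplex has volume at least $(832d^3)^{-d}\operatorname{vol}K'$, which proves (d). □

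### 3.2 The phases and the number of loops

Let $R\ge\sqrt pD$, and let $v^*$ be as in Lemma 2.2. Call a state *valid* if the following hold for every $i$.

(I1) $F_i$ is continuous and $\mu$-strongly monotone, $v_i^*\in K_i$, and $F_i(v_i^*)=(s_i,0)$ with $\sum_is_i=0$.

(I2) $|\langle s_i,\lambda-\lambda^*\rangle|\le\Delta$ for all $\lambda\in\Lambda$.

(I3) $(F_i,K_i)$ is $(\Delta,\sigma)$-regular.

The operators of a state differ from (2.3) by known affine maps, so one loop evaluates all of them.

**Lemma 3.3** *Started from a valid state, a phase takes $O(m^2\log^2(pm))$ loops and produces a valid state. Its output $v$ satisfies $\mu|v-v^*|^2\le\Delta$.*

*Proof* *The operator evaluated in (P1).* Let $\hat v_i(\nu)=(\hat\lambda_i,\hat u_i)$ solve the variational inequality for $F_i^\nu$ on $K_i$. Put $S_i(\nu)=\rho G(\nu-\hat\lambda_i)$ and $S=\sum_iS_i$. Then

$$
\langle F_i(\hat v_i)-(S_i(\nu),0),\ v-\hat v_i\rangle\ge0\quad\forall v\in K_i,\qquad \nu=\hat\lambda_i+\rho^{-1}G^{-1}S_i(\nu). \tag{3.3}
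$$

Adding two instances gives $\langle\delta S_i,\delta\hat\lambda_i\rangle\ge0$, and hence $\langle\delta S_i,\delta\nu\rangle\ge\rho^{-1}\|\delta S_i\|_{G^{-1}}^2$. So $S_i$ is monotone and continuous.

By (I2), $\|s_i\|_{G^{-1}}\le2\sqrt m\Delta$. Taking $v=v_i^*$ in (3.3) gives $\langle S_i(\nu)-s_i,\hat\lambda_i-\lambda^*\rangle\ge\mu|\hat v_i-v_i^*|^2$. Moreover,

$$
\rho^{-1}\langle S_i(\nu)-s_i,G^{-1}S_i(\nu)\rangle\ge-\|s_i\|_{G^{-1}}^2/(4\rho)\ge-\eta/p .
$$

Adding these two inequalities, we get

$$
\langle S_i(\nu)-s_i,\ \nu-\lambda^*\rangle\ge\mu|\hat v_i(\nu)-v_i^*|^2-\eta/p . \tag{3.4}
$$

The set $\Lambda$ has $G$-diameter at most 1, and $\Delta\le\rho$. So $(F_i^\nu,K_i)$ is $(2\rho,\sigma)$-regular. Lemma 3.1, with squared norm $\mu|v|^2+\rho\|\lambda\|_G^2$, bounds the squared error by $2\rho\theta=\eta^2/(p^2\rho)$. Thus

$$
\|g_i(\nu)-S_i(\nu)\|_{G^{-1}}\le\eta/p,\qquad \mu|\bar v_i(\nu)-\hat v_i(\nu)|^2\le\eta/p . \tag{3.5}
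$$

*The rounding in (P1).* Summing (3.4) gives $\Phi(\lambda^*;S,\Lambda)\le\eta$. Since $\|S_i\|_{G^{-1}}\le\rho$, we have $\Phi(\cdot;S,\Lambda)\le p\rho$ on all of $\Lambda$. In view of (3.5), Lemma 3.2 applies to $S$. With $Y=\Lambda'\cup\{\nu_0,\dots,\nu_m\}$, it gives

$$
\Lambda'\supset\lambda^*+\tau(\Lambda-\lambda^*),\qquad \sum_j|\beta_j|\le68m^2\ \text{ on }\Lambda',\qquad \operatorname{wid}(S(\nu_j),Y)\le650m^2\eta. \tag{3.6}
$$

Summing (3.4) at $\nu_0$ now gives $\mu\sum_i|\hat v_i(\nu_0)-v_i^*|^2\le651m^2\eta$. By (3.5) and nonexpansiveness of $\Pi$, the output satisfies $\mu|v-v^*|^2\le1304m^2\eta\le\Delta$.

*The correction (P2).* Since $\sum_ih_{ij}=0$, we have $\sum_iW_i=0$. A skew-affine term does not affect strong monotonicity. Thus $F_i'$ is $\mu$-strongly monotone and $F_i'(v_i^*)=(s_i',0)$, where $s_i'=s_i-W_i(\lambda^*)$ and $\sum_is_i'=0$.

We next pass from the bound on $S$ in (3.6) to bounds on each $S_i$. The numbers $\langle S_i(\nu_j)-s_i,\nu_j-\lambda^*\rangle$ are at least $-\eta/p$, and their sum over $i$ is at most $650m^2\eta$. So each has modulus at most $651m^2\eta$. The numbers $\langle S_i(\nu_j)-S_i(\nu_k),\nu_j-\nu_k\rangle$ are nonnegative, and their sum is at most $1300m^2\eta$. Also, by (3.5), (3.6) and $p\ge2$,

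$$
\operatorname{wid}(h_{ij}-S_i(\nu_j),Y)\le\frac{\eta}{p}+\frac{650m^2\eta+\eta}{p}\le326m^2\eta .
$$

With $\zeta=1000m^2\eta$, it follows that

$$
|\langle h_{ij}-s_i,\nu_j-\lambda^*\rangle|\le\zeta,\qquad |T^i_{jk}+T^i_{kj}|\le2\zeta .
$$

Now $\langle h_{ik},\nu_k-\lambda^*\rangle=-\sum_j\beta_j(\lambda^*)T^i_{kj}$ and $\langle W_i(\lambda^*),\nu_k-\lambda^*\rangle=a_i(\lambda^*,\nu_k)$. Hence

$$
\langle s_i',\nu_k-\lambda^*\rangle=\langle s_i-h_{ik},\nu_k-\lambda^*\rangle-\tfrac12\sum_j\beta_j(\lambda^*)(T^i_{jk}+T^i_{kj}),
$$

which has modulus at most $69m^2\zeta$. Expanding $\lambda\in\Lambda'$ in barycentric coordinates gives

$$
|\langle s_i',\lambda-\lambda^*\rangle|\le68\cdot69\,m^4\zeta\le5\cdot10^6m^6\eta=\frac{\Delta}{2pm}. \tag{3.7}
$$

This proves (I2) for the new state.

*The rounding in (P3).* Let $K_i^-=K_i\cap(\Lambda'\times\mathbb R^m)$. Monotonicity and (3.7) give $\Phi(v_i^*;F_i',K_i^-)\le\Delta/(2pm)$. In the same way, by (I2), the convex set $I_i=\{v\in K_i:\Phi(v;F_i,K_i)\le\Delta\}$ contains $v_i^*$.

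By (3.6), the set $v_i^*+\tau(I_i-v_i^*)$ lies in $I_i\cap K_i^-$. By (I3), its volume is at least $(\sigma\tau)^{2m}\operatorname{vol}K_i$. Since $|T^i_{jk}|\le2\rho$, we have $|a_i|\le2\rho(68m^2)^2$ on $\Lambda'\times\Lambda'$. So on $I_i\cap K_i^-$,

$$
\Phi(\cdot;F_i',K_i^-)\le\Delta+9248m^4\rho\le10^4m^4\rho .
$$

Thus $K_i^-$ is a convex body and $(F_i',K_i^-)$ is $(10^4m^4\rho,\sigma\tau)$-regular. Lemma 3.2(a) gives $v_i^*\in K_i'$, which completes (I1). Lemma 3.2(d) gives (I3) at level $\Delta/(pm)$.

*The count.* The quantities $1/\sigma$, $1/\tau$, $1/\theta$ and $\rho/\eta$ are bounded by a fixed polynomial in $pm$. So (P1) uses $O(m\log(pm))$ values of $g$, each costing $O(m\log(pm))$ loops. Step (P2) uses stored values only, and (P3) uses $O(m\log(pm))$ loops. □

**Lemma 3.4** *There is an absolute constant $C_0$ such that, if $R\ge\sqrt pD$, Step 2 finishes within $C_0\kappa\log(1/\mu)$ loops and $|v-v^*|\le\mu$.*

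*Proof* Each $F_i$ in (2.3) is 4-Lipschitz. Let $p\le m$. Then $|\Pi F|\le8$ on the unit ball of $\mathcal V$, so this pair is $(16,1)$-regular. Apply Lemma 3.1 with $\theta=\mu^3/16$. The count follows from $\kappa\ge pm\log2$.

Let $p>m$. By Lemma 2.2(a), $|F_i|\le20$ on the initial $K_i$, whose diameter is less than 3. Together with $|s_i|\le8$, this shows that the initial state is valid. There are at most $2+\log(60/\mu^3)/\log(pm)$ phases. The claim follows from Lemma 3.3 when $p\ge m\log p$, because $\log(pm)\le2\log p\le\log(1/\mu)$.

In the remaining range $m<p<m\log p$, the phases cost $O(m^2\log p\,\log(1/\mu))$ loops, which can exceed the claimed bound. There Step 2 must use its first branch instead. The argument for that branch is valid for every $p$ and costs $O(pm\log(1/\mu))$ loops. □

Accordingly, from here on **the method uses the first branch of Step 2 whenever $p\le\max\{m,\,m\log p\}$, and the phases otherwise**. We can now prove the main theorem.

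**Theorem 3.1** *There is an absolute constant $C$ with the following property. Let Assumption A hold, let $p\ge2$ and $m\ge1$, and let $D\ge\|w^0-w^\dagger\|_M$. For every $\varepsilon\in(0,D]$, the method issues an instruction with residual at most $\varepsilon$ within*

$$
C\,m\min\{p,\ m\log p\}\,\log(pD/\varepsilon)
$$

*loops. The instructions do not depend on $D$, and $\varepsilon$ enters only the stopping test. In particular, (1.3) holds.*

*Proof* We may assume $r_0>\varepsilon$. For $w^0=0$ we have $z_i=b$, which is within $2\sqrt pD$ of $u_i^\dagger+\lambda^\dagger$. Hence $|J_i(b)-u_i^\dagger|\le2\sqrt pD$, and

$$
r_0\le D+2pD+2p^{3/2}D\le5p^2D .
$$

Let $j$ be the first index with $P:=p^{2^j}\ge16p^2D/\varepsilon$. For this index, $R=r_0P\ge\sqrt pD$. By Lemmas 3.4 and 2.2(b), Step 3 issues an instruction with residual at most $16p^{3/2}r_0/P^2\le\varepsilon$. The number of loops used so far is at most

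$$
1+\sum_{l\le j}\big(3C_0\kappa\,2^l\log p+2\big)=O(\kappa\log P),
$$

and $P\le(16p^2D/\varepsilon)^2$. □

## 4 A lower bound for deterministic leaders

The followers work simultaneously, so one might expect the factor $p$ in $\kappa$ to be avoidable. We show that it is not, up to $p$ of order $\sqrt m/\log m$. Auxiliary notation in this section is independent of Sect. 3.

Let $m$ exceed a sufficiently large absolute constant. Write $v=(a,y)\in\mathbb R^{\lceil m/2\rceil}\times\mathbb R^{\lfloor m/2\rfloor}$. Fix an integer $q$ and put

$$
1\le q\le\frac{\sqrt m}{4096\log m},\qquad T=\lfloor m/16\rfloor,\qquad N=qT,\qquad r=m^{-3}.
$$

A *player of radius $\varrho$* is a deterministic rule for examining $q$ unknown functions on $\mathbb R^m$. In each round it chooses points $z_1,\dots,z_q$ and is shown the $i$th function on the closed ball $B(z_i,\varrho)$. We call these the *viewed balls* of the $i$th function.

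### 4.1 One cycle of the resisting oracle

**Lemma 4.1** *For every player of radius $r$ making $N$ rounds, there are convex 2-Lipschitz functions $\varphi_i\ge0$ with $\varphi_i(0)\le\frac12$, affine 1-Lipschitz functions $\ell_i$ of $a$ alone with constant sum, and points $c_i$ with a common $a$-part and $|c_i|\le\sqrt m$, such that:*

*(a) $\varphi_i\ge\ell_i$, with equality on $B(c_i,r)$;*

*(b) when the player examines the $\varphi_i$, we have $\varphi_i(v)-\ell_i(v)\ge r(1+|v-c_i|)$ on the viewed balls.*

*Proof* Put $\gamma=8\sqrt{(\log m)/m}$, $\delta=8\gamma$ and $h=1/(2\gamma\sqrt m)$. The bound on $q$ gives $h\ge4q\delta$.

*The directions.* Round $k=(s-1)T+t$, with $1\le t\le T$, is step $t$ of stage $s$. After seeing the queries $z_{1k},\dots,z_{qk}$, we draw a unit vector $e_k$. If $t<T$, it lies in the $y$-space and *belongs to* $s$. If $t=T$, it lies in the $a$-space and belongs to every $i$. It is drawn uniformly, subject to being orthogonal to the earlier vectors belonging to $s$ and to the queries $z_{sk'}$, $k'\le k$, of the current stage. The available subspace has dimension at least $m/4$. The vectors belonging to any one $i$ are orthonormal.

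Let $z_{ik}^\perp$ be the component of $z_{ik}$ orthogonal to the vectors that belong to $i$ and were drawn before round $k$. Let $\nu_{ik}=z_{ik}^\perp/|z_{ik}^\perp|$, or $0$ if $z_{ik}^\perp=0$.

*The functions.* Put $\alpha_0\equiv h$ and $\alpha_s(v)=\langle e_{sT},v\rangle$. The $i$th function is a maximum of pieces, initially $0$ and $|v|-2m$. In round $k=(s-1)T+t$, add to the $i$th function, for every $i$, the piece

$$
\omega_{ik}(v)=\langle\nu_{ik},v\rangle-1-k/N .
$$

Add to the $s$th function also the piece

$$
\pi_k(v)=\alpha_{s-1}(v)-\langle e_k,v\rangle-\delta(1+t/T).
$$

Then show the player the current maxima. After round $N$, add to the $i$th function the last piece

$$
\ell_i=\tfrac14\pi_{iT}+\tfrac1{4q}(\alpha_q-\delta),
$$

and call the result $\varphi_i$. Since $\pi_{iT}=\alpha_{i-1}-\alpha_i-2\delta$, the sum of the $\ell_i$ is constant. Let $c_i$ be $h$ times the sum of the vectors belonging to $i$. The Lipschitz bounds and the bounds on $\varphi_i(0)$ and $|c_i|$ are immediate.

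*A good outcome.* If $e$ is uniform on the unit sphere of a subspace of dimension at least $m/4$, and $|\nu|\le1$, then $\mathbb E\exp(\xi\langle\nu,e\rangle)\le\exp(2\xi^2/m)$ for all real $\xi$. Apply this conditionally on the past. For fixed $(i,k)$, let $e$ range over the at most $m$ vectors that belong to $i$ and are drawn in round $k$ or later. By Chernoff's bound, the inequalities

$$
|\langle\nu_{ik},e\rangle|\le\gamma\ \text{ for all these } e,\qquad \sum_e\langle\nu_{ik},e\rangle\le\gamma\sqrt m \tag{4.1}
$$

fail with probability at most $(2m+1)m^{-8}$. There are at most $m^2$ pairs $(i,k)$. Fix an outcome in which (4.1) holds for all of them.

*Proof of (a).* By (4.1), $\omega_{ik}(c_i)\le h\gamma\sqrt m-1<0$. The pieces $\pi_k$ of stage $i$ are at most $-\delta$ at $c_i$, and the initial pieces are at most $0$. On the other hand,

$$
\ell_i(c_i)=-\delta/2+(h-\delta)/(4q)\ge\delta/4>4r .
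$$

So $\ell_i$ is the largest piece on $B(c_i,r)$.

*Consistency of the answers.* Let $z=z_{ik}$ and $\vartheta=|z_{ik}^\perp|$, and let $V$ be the value shown at $z$. Then $V\ge\max\{0,\vartheta-2\}$, and so

$$
2\gamma\vartheta-\delta\le V-4\gamma. \tag{4.2}
$$

Every vector $e$ in (4.1) satisfies $|\langle e,z\rangle|=|\langle e,z_{ik}^\perp\rangle|\le\gamma\vartheta$. We check each piece added to the $i$th function after round $k$.

- For $k'>k$ we have $\langle\nu_{ik'},z\rangle=\langle\nu_{ik'},z_{ik}^\perp\rangle\le\vartheta$. So $\omega_{ik'}(z)\le\omega_{ik}(z)-1/N$.
- If $k'$ lies in stage $i$ and $k$ precedes that stage, then $\pi_{k'}(z)\le2\gamma\vartheta-\delta\le V-4\gamma$.
- If $k<k'$ both lie in stage $i$, then $e_k$ and $e_{k'}$ are orthogonal to $z$. So $\pi_{k'}(z)\le\pi_k(z)-\delta/T$.
- In all cases $\pi_{iT}(z)\le V$, and $\alpha_q(z)-\delta\le V-4\gamma$ by (4.2). So $\ell_i(z)\le V/2-\gamma/q\le V/2-1/m$.

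Each later piece is therefore at most $V-m^{-2}$ at $z$. As $4r<m^{-2}$, it does not alter the function on $B(z,r)$. The answers given are exactly those of the final $\varphi_i$.

*Proof of (b).* Since $V\ge|z|-2m$, we have $1+|z-c_i|\le V+4m$. Hence

$$
\varphi_i(z)-\ell_i(z)\ge\frac V2+\frac1m\ge\frac{1+|z-c_i|}{4m^2}.
$$

The difference $\varphi_i-\ell_i$ is 3-Lipschitz, so (b) follows for large $m$. □

### 4.2 Repetition of the cycle and the lower bound

**Lemma 4.2** *Let $L\ge0$ be an integer. For every player of radius $r^{2L}$ making $LN$ rounds, there are convex 2-Lipschitz functions $\psi_i\ge0$ with $\psi_i(0)\le1$, affine functions $\chi_i$ of $a$ alone with constant sum, and points $v_i^*=(a^*,y_i^*)$ with $|v_i^*|\le m$, such that $\psi_i\ge\chi_i$, equality holds at $v_i^*$, and*

$$
\psi_i(v)-\chi_i(v)\ge r^{4L}(1+|v-v_i^*|)\quad\text{on the viewed balls.} \tag{4.3}
$$

*Proof* For $L=0$ take everything to be zero. Let $L\ge1$, and apply Lemma 4.1 to the first $N$ rounds. For arbitrary convex 2-Lipschitz functions $\psi_i'\ge0$ with $\psi_i'(0)\le1$, put

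$$
\psi_i(v)=\max\big\{\varphi_i(v),\ \ell_i(v)+r^4\psi_i'((v-c_i)/r^2)\big\}.
$$

The term added to $\ell_i$ is $2r^2$-Lipschitz and lies between $0$ and $\frac r2(1+|v-c_i|)$. So $\psi_i$ is convex, 2-Lipschitz and nonnegative, and $\psi_i(0)\le1$. By Lemma 4.1(b), $\psi_i=\varphi_i$ on the balls viewed in the first $N$ rounds, whatever the $\psi_i'$ are.

The remaining rounds thus define a player of radius $r^{2(L-1)}$ for the $\psi_i'$. Choose $\psi_i'$, $\chi_i'$ and $v_i'$ for that player by induction, and put

$$
\chi_i(v)=\ell_i(v)+r^4\chi_i'((v-c_i)/r^2),\qquad v_i^*=c_i+r^2v_i' .
$$

The $c_i$ have a common $a$-part, so $\sum_i\chi_i$ is constant and the $v_i^*$ have a common $a$-part. Clearly $\psi_i\ge\chi_i$. Since $v_i^*\in B(c_i,r)$, we have $|v_i^*|\le m$, and Lemma 4.1(a) gives equality at $v_i^*$.

On the balls of the first $N$ rounds,

$$
\psi_i-\chi_i\ge\tfrac r2(1+|v-c_i|)\ge\tfrac r4(1+|v-v_i^*|).
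$$

On the later balls, the induction hypothesis gives $\psi_i-\chi_i\ge r^{4L}(1+|v-v_i^*|/r^2)$. Both bounds imply (4.3). □

**Theorem 4.1** *There are absolute constants $c>0$ and $m_0$ with the following property. Let $m\ge m_0$, $p\ge2$ and $0<\varepsilon\le Dm^{-21}$. Take $H=I$, $b=0$, $\mathcal X_i=\mathbb R^{2m}$, $A_i=(I\ \ 0)$ and $w^0=0$. For every deterministic leader, even one that knows $D$ and $\varepsilon$, there are Lipschitz monotone maps $f_i$ satisfying Assumption A, with $\|w^\dagger\|_M\le D$, for which each of the first*

$$
c\,m\,\min\Big\{p,\ \frac{\sqrt m}{\log m}\Big\}\,\frac{\log(D/\varepsilon)}{\log m}
$$

*instructions has residual greater than $\varepsilon$.*

*Proof* Replacing $f_i$ by $sf_i(\cdot/s)$ scales instructions, replies and solutions by $s$. So we may assume $D=m^2$. Put

$$
q=\min\Big\{p-1,\Big\lfloor\frac{\sqrt m}{4096\log m}\Big\rfloor\Big\},\qquad L=\Big\lfloor\frac{\log(D/\varepsilon)}{21\log m}\Big\rfloor\ge1,\qquad\tau=\frac{r^{2L}}2 .
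$$

*The instance.* Let $\psi_1,\dots,\psi_q$ be convex and 2-Lipschitz, and let $\psi_i=0$ for $i>q$. For $z\in\mathbb R^m$, let $v=(a,y)$ minimize $\tau\psi_i+\frac12|\cdot-z|^2$. Put $g=(g^a,g^y)=z-v\in\tau\partial\psi_i(v)$, and define

$$
J_i(z)=(g^a,y),\qquad\text{so that}\qquad z-J_i(z)=(a,g^y).
$$

For two arguments, the inner product of the increments of $J_i$ and $I-J_i$ equals that of the increments of $g$ and $v$. This is nonnegative, so $J_i$ is firmly nonexpansive. For $x=(u,\nu)\in\mathbb R^{2m}$ set

$$
f_i(x)=(\nu+d,\,-d),\qquad d=u-J_i(u+\nu).
$$

This map is Lipschitz, and it is monotone by the computation (2.2). Sub-problem (2.1) becomes $f_i(u,\nu)=(z_i-u,0)$. Its unique solution is $\tilde x_i=(J_i(z_i),\,z_i-J_i(z_i))$.

Since $|g|\le r^{2L}$, the reply is determined by the restriction of $\psi_i$ to $B(z_i,r^{2L})$. The first $LN$ loops of the leader thus define a player of radius $r^{2L}$. Choose the $\psi_i$ by Lemma 4.2.

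*A solution.* For $i\le q$ let $g_i^*=\tau\nabla\chi_i\in\tau\partial\psi_i(v_i^*)$. These vectors have zero $y$-part and zero sum. Put

$$
\lambda^\dagger=(a^*,0),\qquad u_i^\dagger=(g_i^{*a},y_i^*)\ \ (i\le q),\qquad u_{q+1}^\dagger=\Big(0,-\sum_{i\le q}y_i^*\Big),
$$

and $u_i^\dagger=0$ for $i>q+1$. Then $J_i(u_i^\dagger+\lambda^\dagger)=u_i^\dagger$ and $\sum_iu_i^\dagger=0$. So the points $x_i^\dagger=(u_i^\dagger,\lambda^\dagger)$ and $\lambda^\dagger$ solve (1.1), and

$$
\|w^\dagger\|_M\le m+q(m+1)+qm\le m^2 .
$$

*The residual.* Consider one of the first $LN$ instructions. Let $\epsilon$ be its residual, and let $v_i=(a_i,y_i)$ and $g_i$ correspond to its points $z_i$. By (2.1), the vector $(a_i,g_i^y)$ equals $A_i(x_i-\tilde x_i)$ plus a vector independent of $i$. Also $\sum_i(g_i^a,y_i)=\lambda-\tilde\lambda$, and $g_i=0$ for $i>q$. As $p>q$, it follows that

$$
|a_i-a_1|\le2\epsilon,\qquad|g_i^y|\le2\epsilon,\qquad\Big|\sum_{i\le q}g_i^a\Big|\le\epsilon .
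$$

Use (4.3), the subgradient inequality and $|g_i-g_i^*|\le4\tau\le1$. With all sums over $i\le q$,

$$
\begin{aligned}
\tau r^{4L}\sum(1+|v_i-v_i^*|)&\le\sum\langle g_i-g_i^*,\,v_i-v_i^*\rangle\\
&=\Big\langle\sum g_i^a,\,a_1-a^*\Big\rangle+\sum\langle g_i^a-g_i^{*a},\,a_i-a_1\rangle+\sum\langle g_i^y,\,y_i-y_i^*\rangle\\
&\le3\epsilon\sum(1+|v_i-v_i^*|).
\end{aligned}
$$

Hence $\epsilon\ge m^{-18L}/6>Dm^{-21L}\ge\varepsilon$. Finally, $LN=LqT$ is at least the stated number of loops if $c$ is small enough. □

## 5 Concluding remarks

With the sub-problems of [9] unchanged, monotonicity and solvability suffice for linear convergence of the best residual, for any number of followers. The loop count does not depend on the dimensions $n_i$ or on any condition number. For large $m$, $p\le\sqrt m/\log m$ and $\varepsilon\le Dm^{-21}$, the optimal deterministic count is $pm\log(D/\varepsilon)$, up to a factor $O(\log m)$.

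For larger $p$ our bounds do not match. When $p\ge m$, they place the coefficient of $\log(1/\varepsilon)$ between $m^{3/2}$ and $m^2$, apart from logarithmic factors in $m$ and $p$. The lower bound is proved for deterministic leaders and general monotone operators. It is not claimed for randomized leaders or for convex programs.
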